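\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\LD}{\mathrm{LD}}
\newcommand{\JS}{\mathrm{JS}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\const}{\mathrm{const}}

\title{Submodular Information Objectives Beyond Mean Separation:\\ An Entropy and Bayes Risk Perspective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The SCORE family of representation-learning losses combines submodular Total Information (TI) with pairwise Submodular Mutual Information (SMI). Iyer, Pham and Majee showed that one member of this family, Graph Cut with the kernel $M-\|z-z'\|^2$, is an exact decomposition of aggregate centroid separation. We strengthen their theorem in two ways.

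First, we find all such decompositions. For an arbitrary continuous translation-invariant set function, we give a necessary and sufficient condition for the SCORE objective to depend only on the class centroids. The function must be quadratic, and for Graph Cut the class weights are forced.

Second, we prove a large-sample decomposition in which centroid separation is replaced by Jensen--Shannon divergence. It holds for LogDet with the kernel $M-\|z-z'\|^\alpha$ for every $0<\alpha<2$, and with every Mat\'ern kernel of smoothness $\alpha/2$ at any fixed bandwidth. On data of intrinsic dimension $m$, the LogDet mutual information of two classes, per sample, converges to $\alpha/m$ times the Bayes cross-entropy of the label. The class densities need not be smooth or bounded, and the embeddings may lie on a union of manifolds of different dimensions. Generalized variance, Mahalanobis separation and mean separation follow as Gaussian special cases.
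\end{abstract}

\section{Introduction}

A representation is useful for classification when the label can be predicted from it. Many training objectives pursue this goal through geometric surrogates, in the tradition of Fisher's within-class and between-class scatter \cite{fisher}. Submodular information measures \cite{sim} supply a large family of such objectives. SCORE \cite{score} applies a submodular function to each class, and SMILe \cite{smile} adds mutual information terms between classes.

Iyer, Pham and Majee \cite{ipm} recently studied what these objectives measure. Their central result \cite[Theorem 4]{ipm} concerns Graph Cut with the kernel $M-\|z-z'\|^2$. It states that a class-weighted TI term plus the pairwise SMI terms equals $-\sum_{a<b}n_an_b\|\mu_a-\mu_b\|^2$ up to a constant, where $n_c$ and $\mu_c$ are the class sizes and centroids. They also relate LogDet to generalized variance and to Mahalanobis distance \cite[Theorems 2 and 5]{ipm}. The first relation is proved for the linear kernel and argued informally for other kernels. The second assumes that kernel determinants can be replaced by covariance determinants.

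All three criteria use only means and covariances, and these do not determine whether classes can be told apart. With a general positive definite kernel, the Graph Cut identity becomes the known formula for a sum of squared maximum mean discrepancies \cite{disco,mmd}. That criterion still fails to determine the Bayes risk (Section~\ref{sec:ex}). This raises two questions. \emph{Which SCORE objectives reduce to mean separation, and does any SCORE objective measure the Bayes risk itself?} We answer both.

Our first answer is close in spirit to the characterizations of decomposable inequality indices \cite{shorrocks,bosmans}. Those concern scalar data and impose decomposability on all partitions, whereas we treat vectors and need only one list of class sizes.

Our second answer is closest to the theory of nearest-neighbor entropy estimation \cite{kl}. Devroye and Gy\"orfi \cite{dg} proved $L^1$ consistency in $\R^d$ under the integrability conditions we use. Penrose and Yukich \cite{py} treated manifolds, and we borrow their strategy of local Poisson approximation. Their functionals depend on a few neighbors of each point, while a LogDet increment depends on the whole sample. That distant points matter little is the screening effect of kriging, which Stein \cite{stein02,stein11} proved for lattices and certain other configurations. We prove the version we need. Classical Mat\'ern variance bounds on quasi-uniform designs \cite{wendland,karvonen} determine the log-determinant of $N$ points up to $O(N)$, which is the order of the mutual information itself. Finally, kernel entropies are known to approach Shannon entropy as the bandwidth shrinks \cite{bach}. Here the kernel stays fixed.

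\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{All exact mean-separation decompositions.} Theorem~\ref{thm:class} contains \cite[Theorem 4]{ipm} and adds its converse over all continuous translation-invariant set functions.
\item \textbf{A decomposition of Jensen--Shannon separation.} Theorem~\ref{thm:main}, our main result, identifies the large-sample LogDet SCORE objective and shows that its mutual information terms measure the Bayes cross-entropy.
\item \textbf{LogDet without the covariance approximation.} Theorem~\ref{thm:ti} evaluates the kernel log-determinant up to $o(N)$. Corollaries~\ref{cor:gv} and~\ref{cor:mah} show which parts of \cite[Theorems 2 and 5]{ipm} hold for these kernels and supply the corrections.
\end{enumerate}

\section{Background and Preliminaries}

\subsection{Submodular Information Measures}

We have $N$ embeddings in $\R^d$, divided into classes $C_1,\dots,C_K$ with sizes $n_c$ and centroids $\mu_c$. For a set function $f$, put
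\[
TI_f=\sum_c f(C_c),\qquad I_f(A;B)=f(A)+f(B)-f(A\cup B).
\]
Given a kernel $s$, let $S_A=(s(z_i,z_j))_{i,j\in A}$. The Graph Cut function (with parameter $\lambda=0$) and the LogDet function are
\[
f_{\mathrm{GC}}(A)=-\sum_{i,j\in A}s(z_i,z_j),\qquad f_{\LD}(A)=\log\det S_A .
\]
Logarithms are natural, $f(\emptyset)=0$, and $0\log0=0$.

\subsection{Kernels of Finite Order}

A kernel $s$ on $U\subseteq\R^d$ has \emph{order} $\alpha>0$ in either of the following cases.
\begin{itemize}
\item[(K1)] $U=\R^d$ and $s(x,y)=\int e^{i\xi\cdot(x-y)}\rho(\xi)\,d\xi$, where $\rho$ is even, continuous and positive, and $\|\xi\|^{d+\alpha}\rho(\xi)\to c_0\in(0,\infty)$ as $\|\xi\|\to\infty$.
\item[(K2)] $U$ is a closed ball, $0<\alpha<2$, and $s(x,y)=M-\|x-y\|^\alpha$ with $M>M_0(U,\alpha)$. The finite constant $M_0$ is defined in the proof of Lemma~\ref{lem:kernel}.
\end{itemize}
Case (K1) includes every Mat\'ern kernel, with $\alpha$ equal to twice its smoothness parameter. In particular, $e^{-\|x-y\|/\tau}$ has order $1$ for every $\tau>0$. Throughout, $k=\lfloor\alpha/2\rfloor$.

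\subsection{Stratified Embedding Distributions}

Learned embeddings often have no density in $\R^d$. We call a law $P$ on $U$ \emph{stratified} if $\int\log(1+\|z\|)\,dP<\infty$ and $P$ is a finite sum of mutually singular measures $\nu_j$ with the following properties.
\begin{itemize}
\item $\nu_j$ is carried by a set $\Gamma_j$ that is either an affine subspace of dimension $m_j\ge1$ (possibly $\R^d$), or a compact subset of an embedded $C^{k+1}$ submanifold of dimension $m_j\ge1$.
\item $\nu_j$ has a density $p_j$ with respect to $m_j$-dimensional volume on $\Gamma_j$, and $\int\log_+p_j\,d\nu_j<\infty$.
\end{itemize}
Choose disjoint Borel sets $G_j\subseteq\Gamma_j$ carrying the $\nu_j$. On $G_j$, define the \emph{local dimension} $m(z)=m_j$ and the \emph{density} $p(z)=p_j(z)$.

Gaussian mixtures and bounded densities on the unit sphere are stratified. So is the output of any ReLU network that is not constant on any open set, when the input has a bounded density with bounded support. Indeed, each of the finitely many affine pieces produces a bounded density on an affine subspace, and densities on distinct subspaces are mutually singular.

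In all large-sample statements, $s$ has order $\alpha$, the pairs $(Z_i,Y_i)_{i\le N}$ are i.i.d.\ copies of $(Z,Y)$, and the law $P$ of $Z$ is stratified. We write $\pi_c=\Pr(Y=c)>0$ and $\eta_c(z)=\Pr(Y=c\mid Z=z)$, and $P_c$ is the law of class $c$. Inside expectations, $m$, $p$ and $\eta_c$ are evaluated at $Z$. A random term is written $o(N)$ if its $L^1$ norm is $o(N)$.

\section{An Information-Theoretic View of SCORE Objectives}

\subsection{Entropy and Separation}

When $m$ is constant, we measure intra-class variability by the differential entropy $\Ent(P_c)$ with respect to $m$-dimensional volume. For classes $a$ and $b$, put $\theta=\pi_a/(\pi_a+\pi_b)$ and $P_{ab}=\theta P_a+(1-\theta)P_b$. Their Jensen--Shannon divergence is
\[
\JS_{ab}=\theta\,\KL(P_a\|P_{ab})+(1-\theta)\,\KL(P_b\|P_{ab}).
\]
This is the Shannon mutual information of $Y$ and $Z$ given $Y\in\{a,b\}$. It vanishes exactly when $P_a=P_b$. It attains its maximum, the binary entropy $H(\theta)$, exactly when the two classes can be distinguished without error. We compare the two aggregate criteria
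\[
\mathcal D_{\mathrm{mean}}=\sum_{a<b}n_an_b\|\mu_a-\mu_b\|^2,
\qquad
\mathcal D_{\JS}=\sum_{a<b}(n_a+n_b)\,\JS_{ab}.
\]
The \emph{Bayes cross-entropy} $H(Y\mid Z)=-\E\sum_c\eta_c\log\eta_c$ is the least expected cross-entropy loss of any classifier that uses $Z$.

\subsection{A Weighted SCORE Objective}

For real weights $w_c$ and $w_{ab}=w_{ba}$, define
\[
\mathcal L_f=\sum_c w_c\,f(C_c)+\sum_{a<b}w_{ab}\,I_f(C_a;C_b).
\]
The symbol $\const$ denotes a term that may depend on the class sizes, the weights, the dimensions and $f$, but not otherwise on the embeddings or their law.

\subsection{Summary of Main Results}

\begin{center}\small
\begin{tabular}{lll}
\toprule
Objective & Result of \cite{ipm} & This paper\\
\midrule
TI + SMI, exact & One objective gives $\mathcal D_{\mathrm{mean}}$ & Classification of centroid-based objectives\\
LogDet TI & Generalized variance & Entropy and local dimension\\
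LogDet SMI & Mahalanobis distance (approximation) & $\mathcal D_{\JS}$ and Bayes cross-entropy\\
\bottomrule
\end{tabular}
\end{center}
All proofs are in Appendix~\ref{app}.

\section{Total Information Objectives}

\subsection{LogDet Total Information and Entropy}

For a nonempty set $T$ of labels, let $C_T=\bigcup_{c\in T}C_c$ and $\eta_T=\sum_{c\in T}\eta_c$.

\begin{theorem}[LogDet TI and Entropy]\label{thm:ti}
There are finite constants $\kappa_1,\dots,\kappa_d$, depending only on the kernel, such that for every stratified law and every $T$,
\begin{equation}\label{eq:ti}
f_{\LD}(C_T)=N\,\E\Big[\eta_T\Big(\kappa_m-\frac{\alpha}{m}\log(N\eta_T\,p)\Big)\Big]+o(N).
\end{equation}
The expectation is finite. In particular, if $m$ is constant, then
\begin{equation}\label{eq:ti2}
f_{\LD}(C_c)=-\frac\alpha m\,n_c\log n_c+\kappa_mn_c+\frac\alpha m\,n_c\,\Ent(P_c)+o(N).
\end{equation}
\end{theorem}

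\paragraph{Interpretation.}
The term of order $N\log N$ records intrinsic dimension, and the term of order $N$ records entropy. The bandwidth affects only $\kappa_m$.

\subsection{LogDet Total Information and Generalized Variance}

\begin{corollary}\label{cor:gv}
Suppose that $m=d$ and that $P_c$ has mean $\bar\mu_c$ and covariance $\Sigma_c$. Then
\[
f_{\LD}(C_c)=\const+\frac{\alpha n_c}{2d}\Big(\log\det\Sigma_c-2\,\KL\big(P_c\,\|\,\mathcal N(\bar\mu_c,\Sigma_c)\big)\Big)+o(N).
\]
\end{corollary}

\paragraph{Interpretation.}
The divergence term is invariant under invertible affine maps. Among the affine images of one law, the formula of \cite[Theorem 2]{ipm} therefore holds with slope $\alpha n_c/(2d)$ and error $o(N)$. Across different shapes it fails for these kernels, and even the ordering of two classes can reverse (Section~\ref{sec:ex}).

\section{Submodular Mutual Information Objectives}

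\subsection{Exact Decompositions of Mean Separation}

In this subsection, $f$ is any real function of finite multisets in $\R^d$ that is translation invariant and, for each size, continuous in the points. It need not be submodular or built from a kernel. For a quadratic form $q$, let $W_q(A)=\sum_{i\in A}q(z_i-\mu_A)$, where $\mu_A$ is the centroid of $A$.

\begin{theorem}[Classification of Mean-Separation Decompositions]\label{thm:class}
Fix $K\ge2$, sizes $n_c\ge2$, and weights with all $w_{ab}\ne0$. Then $\mathcal L_f$ is a function of $(\mu_1,\dots,\mu_K)$ if and only if there are quadratic forms $q_{ab}=q_{ba}$ such that
\begin{enumerate}
\item[(i)] $f=W_{q_{ab}}+\const$ on multisets of size $n_a+n_b$, for all $a\ne b$;
\item[(ii)] $\big(w_c+\sum_{b\ne c}w_{cb}\big)f=\sum_{b\ne c}w_{cb}W_{q_{cb}}+\const$ on multisets of size $n_c$, for all $c$.
\end{enumerate}
In that case,
\begin{equation}\label{eq:class}
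\mathcal L_f=\const-\sum_{a<b}w_{ab}\frac{n_an_b}{n_a+n_b}\,q_{ab}(\mu_a-\mu_b).
\end{equation}
For Graph Cut with a nonconstant, continuous, symmetric, translation-invariant kernel, the conditions hold if and only if $s(x,y)=M-q(x-y)$ for a constant $M$ and a quadratic form $q$, and $w_c=\sum_{b\ne c}w_{cb}\,n_b/n_c$ for every $c$. Then $\mathcal L_f=\const-2\sum_{a<b}w_{ab}n_an_b\,q(\mu_a-\mu_b)$.
\end{theorem}

\paragraph{Interpretation.}
Taking $q=\|\cdot\|^2$ and $w_{ab}=1/2$ gives $w_c=(N-n_c)/(2n_c)$ and $\mathcal L_f=\const-\mathcal D_{\mathrm{mean}}$. This is \cite[Theorem 4]{ipm}. The converse shows that these class weights are necessary. Thus, if all $w_c$ are equal and all $w_{ab}$ are equal, Graph Cut can give mean separation only for balanced classes. A Graph Cut parameter $\lambda\ne0$ merely replaces the weights by $(1-\lambda)w_c$ and $w_{ab}+\lambda(w_a+w_b)/2$.

\subsection{LogDet Mutual Information and Bayes Cross-Entropy}

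By Theorem~\ref{thm:class}, lowering the exponent in $M-\|z-z'\|^2$ destroys the reduction to centroids. Under LogDet, the resulting kernels give a stronger criterion.

\begin{theorem}[LogDet Decomposition of Aggregate Jensen--Shannon Separation]\label{thm:main}
For every kernel of order $\alpha$ and every stratified law, the following limits hold in $L^1$, the first for all $a\ne b$:
\begin{align}
\frac1N\,I_{\LD}(C_a;C_b)&\longrightarrow
\E\Big[\frac{\alpha}{m}\Big(\eta_a\log\frac{\eta_a+\eta_b}{\eta_a}+\eta_b\log\frac{\eta_a+\eta_b}{\eta_b}\Big)\Big],\label{eq:pair}\\
\frac1N\big(TI_{\LD}-f_{\LD}(C_1\cup\dots\cup C_K)\big)&\longrightarrow
\E\Big[\frac{\alpha}{m}\sum_c\eta_c\log\frac1{\eta_c}\Big].\label{eq:total}
\end{align}
If $m$ is constant, the second limit is $\frac\alpha mH(Y\mid Z)$, and for all fixed weights
\begin{equation}\label{eq:score}
\frac m\alpha\,\mathcal L_{\LD}=\sum_cw_c\,n_c\,\Ent(P_c)-\sum_{a<b}w_{ab}(n_a+n_b)\,\JS_{ab}+\const+o(N).
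\end{equation}
In particular,
\[
-\mathcal D_{\JS}=\frac m\alpha\sum_{a<b}I_{\LD}(C_a;C_b)+\const+o(N).
\]
\end{theorem}

\paragraph{Interpretation.}
LogDet mutual information measures the cross-entropy of the best classifier, although no classifier is trained. The limits depend on the kernel only through $\alpha$, so there is no bandwidth to tune in the limit. The limit in \eqref{eq:total} is zero exactly when the Bayes error is zero. When the local dimension varies, label uncertainty at $z$ has weight $\alpha/m(z)$, so confusion on a low-dimensional part of the representation costs more.

\subsection{Recovering Mahalanobis and Mean Separation}

\begin{corollary}\label{cor:mah}
Let the kernel be of type (K1), and let $P_c=\mathcal N(\bar\mu_c,\Sigma)$ with a common $\Sigma\succ0$. Put $\mathcal M_{ab}=(\bar\mu_a-\bar\mu_b)^T\Sigma^{-1}(\bar\mu_a-\bar\mu_b)$. Then
\[
I_{\LD}(C_a;C_b)=\frac\alpha d\,(n_a+n_b)\big(H(\theta)-J_\theta(\mathcal M_{ab})\big)+o(N),
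\]
where $J_\theta$ is strictly increasing, $J_\theta(t)\sim\frac12\theta(1-\theta)t$ as $t\to0$, and
\[
J_\theta(t)\le\min\big\{H(\theta),\ \tfrac12\log(1+\theta(1-\theta)t)\big\}.
\]
\end{corollary}

\paragraph{Interpretation.}
For such classes, the monotonicity in \cite[Theorem 5]{ipm} holds for the kernel determinant itself. After normalization, the logarithmic expression found there is an upper bound on the separation term. It is accurate for close classes, while the true term stays bounded for distant ones. For equal priors, isotropic $\Sigma$ and close means, $\mathcal D_{\JS}$ is to first order proportional to the population version of $\mathcal D_{\mathrm{mean}}$.

\section{Worked Examples}\label{sec:ex}

These examples are analytic. LogDet uses the kernel $e^{-\|x-y\|}$, and classes have equal priors.

\paragraph{Example 1: The constant on the line.}
For $d=1$, we have $\det S_A=\prod_i(1-e^{-2g_i})$, where the $g_i$ are the gaps between consecutive points. For $n$ uniform points in $[0,1]$ this gives $f_{\LD}=-n\log n+(\log2-\gamma_{\mathrm E})n+o(n)$, where $\gamma_{\mathrm E}$ is Euler's constant. Formula \eqref{eq:kappa} in the appendix gives $\kappa_1=1+\E\log\frac{2E_1E_2}{E_1+E_2}$, with $E_1,E_2$ independent standard exponentials. This also equals $\log2-\gamma_{\mathrm E}$.

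\paragraph{Example 2: Equal means.}
Let two classes in $\R^2$ be uniform on two different concentric circles, on the same circle, or on the same disc. The class means agree in all three cases. The limits of $I_{\LD}/N$ are $0$, $\log2$ and $\frac12\log2$, respectively.

\paragraph{Example 3: Variance against entropy.}
The uniform law on $[-2,-1.9]\cup[1.9,2]$ has more than ten times the variance of the uniform law on $[-1,1]$. On $n$ samples, its LogDet is nevertheless smaller by $n\log10+o(n)$.

\paragraph{Example 4: Interleaved classes.}
Cut $[0,1]$ into $2j$ equal intervals, and let $P_1$ and $P_2$ be uniform on the odd and even ones. The Bayes error is zero, and $I_{\LD}/N\to0$ for each $j$. For any fixed continuous kernel, the Graph Cut terms divided by $N^2$ converge to fixed multiples of $\iint s\,dP_a\,dP_b$. As $j\to\infty$, these approach their values for two identical uniform classes.

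\section{Conclusion}

The decomposition of \cite{ipm} belongs to an explicit quadratic family, and no other continuous translation-invariant SCORE objective with nonzero pair weights reduces to centroids. LogDet with a kernel of finite order instead measures class entropy and Bayes cross-entropy. The LogDet results are asymptotic and concern a fixed encoder. They give no rate of convergence, and they do not cover the Gaussian RBF kernel or a fixed ridge term.

\appendix
\section{Proofs of Theoretical Results}\label{app}

\subsection{Proof of Theorem~\ref{thm:ti}}

The log-determinant is a sum of logarithms of conditional variances. We find their limit law (Lemmas~\ref{lem:kernel}--\ref{lem:local}), prove uniform integrability (Lemma~\ref{lem:tails}), and sum. Constants $C$ and $c$ are positive and may change from line to line. We write $|\cdot|$ for the Euclidean norm and $B(x,r)$ for an open ball.

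\paragraph{Notation.}
For a finitely supported real measure $a=\sum a_i\delta_{x_i}$, put
\[
a(g)=\sum a_ig(x_i),\qquad \hat a(\xi)=\sum a_ie^{i\xi\cdot x_i},\qquad Q(a)=\sum a_ia_j\,s(x_i,x_j),
\]
the last only when $a$ is supported in $U$. For $x\notin A$, the conditional variance is
\[
v(x\mid A)=\inf\{Q(a):\ \operatorname{supp}a\subseteq A\cup\{x\},\ a(\{x\})=1\}.
\]
It decreases as $A$ grows and is at most the constant $s(x,x)$.

Call $a$ \emph{balanced} if it annihilates all polynomials of degree at most $k$. These are the allowable measures of Matheron \cite{matheron}. Put $\rho_\infty(\xi)=c_0|\xi|^{-d-\alpha}$. In case (K2), choose $c_0$ so that $|x|^\alpha=\int(1-\cos\xi\cdot x)\rho_\infty(\xi)\,d\xi$, and set $\rho=\rho_\infty$. In both cases $\rho\le C\rho_\infty$, and $Q(a)=\int|\hat a|^2\rho$ whenever $a$ has total mass zero.

Let $\mathcal H$ be the real Hilbert space of functions $F\in L^2(\rho_\infty)$ with $F(-\xi)=\overline{F(\xi)}$. A \emph{test function} is a real $g\in C_c^\infty(\R^d)$. Write $g(x)=\int\tilde g(\xi)e^{i\xi\cdot x}d\xi$, and put
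\[
g^\sharp=\overline{\tilde g}/\rho_\infty\in\mathcal H,\qquad g_{x,h}=g\big((\cdot-x)/h\big).
\]
Then $\langle F,g^\sharp\rangle=\int F\tilde g$ and $\|g_{x,h}^\sharp\|=h^{-\alpha/2}\|g^\sharp\|$. The functions $g^\sharp$ are dense in $\mathcal H$, because an element orthogonal to all of them is a tempered distribution with zero Fourier transform. If $a$ is balanced, then $\hat a\in\mathcal H$ since $2k+2>\alpha$, and $\langle\hat a,g^\sharp\rangle=a(g)$.

\begin{lemma}[Kernel Estimates]\label{lem:kernel}
The form $Q$ is nonnegative, and the following hold.
\begin{enumerate}
\item[(a)] For each test function $g$ there is a bounded function $e_g$ on $(0,1]$, with $e_g(h)\to\|g^\sharp\|$ as $h\to0$, such that $|a(g_{x,h})|\le e_g(h)\,(h^{-\alpha}Q(a))^{1/2}$ for all $x$ and all $a$ supported in $U$.
\item[(b)] $v(x\mid A)\ge c\min\{1,\operatorname{dist}(x,A)\}^\alpha$.
\item[(c)] Let $k_*=\binom{k+d}{d}$. There is a constant $C_1$ such that, among any $k_*+1$ distinct points of $U$ in a ball of radius $h$, one has conditional variance at most $C_1h^\alpha$ given the others.
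\end{enumerate}
\end{lemma}

\begin{proof}
(a) In case (K1), $Q(a)=\int|\hat a|^2\rho\ge0$ for all $a$. Cauchy--Schwarz and the substitution $\omega=h\xi$ give the inequality with
\[
e_g(h)^2=\int\frac{|\tilde g(\omega)|^2}{h^{-d-\alpha}\rho(\omega/h)}\,d\omega .
\]
The denominator tends to $\rho_\infty(\omega)$ and is at least $c(1+|\omega|)^{-d-\alpha}$. Dominated convergence applies.

In case (K2), fix $y\notin U$ and a test function $\varphi$ that equals $|\cdot-y|^\alpha$ on $U\cup\{y\}$. Define $M_0=\|\varphi^\sharp\|^2$. If $a$ has total mass $t$, then $b=a-t\delta_y$ is balanced, and
\[
Q(a)=Mt^2+\|\hat b\|^2-2t\,b(\varphi)=\|\hat b-t\varphi^\sharp\|^2+(M-M_0)t^2\ge0 .
\]
Moreover,
\[
a(g_{x,h})=\langle\hat b-t\varphi^\sharp,g_{x,h}^\sharp\rangle+t\big(\langle\varphi^\sharp,g_{x,h}^\sharp\rangle+g_{x,h}(y)\big).
\]
The last bracket is at most $\|\tilde g\|_\infty\int|\tilde\varphi|/\rho_\infty+\|g\|_\infty$ in absolute value. Hence we may take $e_g(h)=\|g^\sharp\|+C_gh^{\alpha/2}$.

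(b) Take $g$ supported in $B(0,1)$ with $g(0)=1$, and $h=\min\{1,\operatorname{dist}(x,A)\}$. Every $a$ in the definition of $v(x\mid A)$ has $a(g_{x,h})=1$. Apply (a).

(c) Polynomials of degree at most $k$ form a space of dimension $k_*$, so the points carry a nonzero balanced $a$. Scale it so that a coefficient of largest modulus equals $1$. Taylor's formula gives $|\hat a(\xi)|\le(k_*+1)\min\{1,(h|\xi|)^{k+1}\}$. Thus $Q(a)\le C\int|\hat a|^2\rho_\infty\le C_1h^\alpha$.
\end{proof}

By (b) and the Schur complement formula, $S_A$ is positive definite for distinct points, and
\begin{equation}\label{eq:chain}
f_{\LD}(A\cup\{x\})-f_{\LD}(A)=\log v(x\mid A).
\end{equation}

Identify $\R^m$ with $\R^m\times\{0\}\subseteq\R^d$. Call $\Pi\subset\R^m\setminus\{0\}$ \emph{admissible} if it has finitely many points in each bounded set and no nonzero polynomial on $\R^m$ of degree at most $k$ vanishes on it. For such $\Pi$, define the finite number
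\[
v_\infty(\Pi)=\inf\{\|\hat a\|^2:\ a\text{ balanced and finitely supported in }\Pi\cup\{0\},\ a(\{0\})=1\}.
\]
The next lemma shows that compactly supported functions certify this value. This is what makes distant points negligible.

\begin{lemma}[Duality]\label{lem:dual}
Let $\Pi$ be admissible. Let $v_*$ be the supremum of $\|g^\sharp\|^{-2}$ over test functions with $g(0)=1$ and $g|_\Pi=0$. Then $v_\infty(\Pi)\le v_*$.
\end{lemma}

\begin{proof}
Assume $v_*<\infty$. Every test function vanishing on $\Pi$ satisfies $g(0)^2\le v_*\|g^\sharp\|^2$. By the Riesz theorem there is $F\in\mathcal H$ with $\|F\|^2\le v_*$ such that $\ell(g):=\int F\tilde g$ equals $g(0)$ for all these $g$.

For each $y\in\Pi\cup\{0\}$, choose a test function $\beta_y$ that equals $1$ at $y$ and $0$ on the rest of $\Pi\cup\{0\}$. For any test function $g$, the sum $\sum_yg(y)\beta_y$ is finite and agrees with $g$ on $\Pi\cup\{0\}$. Therefore
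\[
\ell(g)=\sum_{y\in\Pi\cup\{0\}}t_y\,g(y),\qquad t_y=\ell(\beta_y),\quad t_0=1 .
\]
We approximate this possibly infinite sum by finite balanced ones.

\emph{Truncation.} Fix an even test function $\chi$ equal to $1$ near $0$. For $R\ge2$, let $a_R=\sum_yt_y\chi(y/R)\delta_y$. Applying $\ell$ to the real and imaginary parts of $x\mapsto\chi(x/R)e^{i\xi\cdot x}$ gives
\begin{equation}\label{eq:conv}
\hat a_R(\xi)=\int F(\omega)\,R^d\tilde\chi(R(\xi-\omega))\,d\omega .
\end{equation}
The weight $\rho_R(\xi)=c_0(R^{-1}+|\xi|)^{-d-\alpha}$ satisfies $\rho_R(\xi)\le(1+R|\zeta|)^{d+\alpha}\rho_R(\xi-\zeta)$. Since $\tilde\chi$ is a Schwartz function, Minkowski's inequality shows that the convolution \eqref{eq:conv} is bounded on $L^2(\rho_R)$, uniformly in $R$. Also $\rho_R\le\rho_\infty$ everywhere, and $\rho_\infty\le C\rho_R$ on $|\xi|\ge1/R$. Hence
\begin{equation}\label{eq:high}
\int_{|\xi|\ge1/R}|\hat a_R|^2\rho_\infty\le C.
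\end{equation}
Differentiating \eqref{eq:conv} and using Cauchy--Schwarz gives, for $|\xi|\le1/R$ and multi-indices $|\gamma|\le k+1$,
\begin{equation}\label{eq:low}
|\partial^\gamma\hat a_R(\xi)|^2\le C R^{2|\gamma|-\alpha}\int|\partial^\gamma\tilde\chi(R\xi-\zeta)|^2|\zeta|^{d+\alpha}d\zeta\le CR^{2|\gamma|-\alpha}.
\end{equation}

\emph{Moments.} Let $\tau_\gamma(R)=a_R(x^\gamma)$, so that $|\tau_\gamma(R)|=|\partial^\gamma\hat a_R(0)|$. By \eqref{eq:low}, $\tau_\gamma(R)^2\le CR^{2|\gamma|-\alpha}$, which tends to zero if $2|\gamma|<\alpha$. If $2|\gamma|=\alpha$, put $\phi=|\partial^\gamma\tilde\chi|$. Cauchy--Schwarz in \eqref{eq:conv} now gives
\[
\tau_\gamma(R)^2\le\Big(\int|F(\omega)|^2\rho_\infty(\omega)\,R|\omega|\,\phi(R\omega)\,d\omega\Big)\Big(c_0^{-1}\int|\zeta|^{d+\alpha-1}\phi(\zeta)\,d\zeta\Big).
\]
Since $\int_0^\infty|\omega|\,\phi(R\omega)\,dR\le C$, it follows that $\int_2^\infty\tau_\gamma(R)^2\,dR/R<\infty$. But $\int_2^\infty dR/(R\log R)=\infty$. So there is a sequence $R\to\infty$ along which $\sum_{2|\gamma|=\alpha}\tau_\gamma(R)^2\le1/\log R$. We restrict $R$ to this sequence. Then $\tau_\gamma(R)\to0$ for all $|\gamma|\le k$.

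\emph{Correction.} Let $\gamma$ range over multi-indices in the first $m$ coordinates with $|\gamma|\le k$. By admissibility, there are finitely supported measures $\varepsilon_\gamma$ on $\Pi$ with $\varepsilon_\gamma(x^{\gamma'})=\mathbf 1\{\gamma=\gamma'\}$ for all $|\gamma'|\le k$. The measure
\[
b_R=a_R-\sum_\gamma\tau_\gamma(R)\,\varepsilon_\gamma
\]
is balanced and has mass $1$ at $0$. We claim that $\|\hat b_R\|$ is bounded.

Taylor's formula gives $|\hat\varepsilon_\gamma(\xi)|\le C\min\{1,|\xi|^{|\gamma|}\}$. So $\int_{|\xi|\ge1/R}|\hat\varepsilon_\gamma|^2\rho_\infty$ is at most $CR^{\alpha-2|\gamma|}$ if $2|\gamma|<\alpha$, and at most $C\log R$ if $2|\gamma|=\alpha$. With \eqref{eq:high} and the moment bounds, this bounds the contribution of $|\xi|\ge1/R$.

The derivatives of $\hat b_R$ of order at most $k$ vanish at $0$. By \eqref{eq:low}, those of order $k+1$ are at most $CR^{k+1-\alpha/2}$ on $|\xi|\le1/R$. This region therefore contributes at most $CR^{2k+2-\alpha}\int_{|\xi|\le1/R}|\xi|^{2k+2}\rho_\infty\le C$. The claim follows.

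For each test function $g$, we have $\langle\hat b_R,g^\sharp\rangle=b_R(g)\to\ell(g)=\langle F,g^\sharp\rangle$. By boundedness and density, $\hat b_R\to F$ weakly. By Mazur's lemma, finite convex combinations of the $\hat b_R$ converge to $F$ in norm. The corresponding measures are balanced and have mass $1$ at $0$. Thus $v_\infty(\Pi)\le\|F\|^2\le v_*$.
\end{proof}

A unit-rate Poisson process $\Pi_m$ on $\R^m$ is almost surely admissible. Put $V_m=v_\infty(\Pi_m)$. Then $V_m>0$, because $1=a(g)\le\|\hat a\|\,\|g^\sharp\|$ for any $a$ and $g$ as in the definitions of $v_\infty$ and $v_*$.

Let $Z_1,Z_2,\dots$ be i.i.d.\ with a stratified law $P$. They are almost surely distinct. Put $A_n=\{Z_1,\dots,Z_{n-1}\}$.

\begin{lemma}[Local Limit]\label{lem:local}
For $P$-almost every $x$, the variable $(np(x))^{\alpha/m(x)}v(x\mid A_n)$ converges in distribution to $V_{m(x)}$.
\end{lemma}

\begin{proof}
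Fix $j$, put $m=m_j$, and extend $p_j$ by zero to the manifold containing $\Gamma_j$. By the Lebesgue--Besicovitch differentiation theorem and mutual singularity, $\nu_j$-almost every $x$ satisfies $0<p(x)<\infty$ and, as $r\to0$,
\begin{equation}\label{eq:good}
\int_{B(x,r)}|p_j-p(x)|\,d\mathrm{vol}_m=o(r^m),\qquad (P-\nu_j)(B(x,r))=o(r^m).
\end{equation}
Fix such an $x$. Rotate coordinates so that the tangent space at $x$ is $\R^m$; this leaves $\rho_\infty$ unchanged. Near $x$ the manifold is a $C^{k+1}$ graph over its tangent space. Its parametrization satisfies $\psi(u)=x+u+o(|u|)$ and $|\psi(u)-x|\ge|u|$. Put $h=(np(x))^{-1/m}$.

\emph{Coupling.} Fix $R$ and consider the points $u\in\R^m$ with $|u|<R$ and $\psi(hu)\in A_n\cap G_j$. They form a binomial process. By \eqref{eq:good}, and because the Jacobian of $\psi$ tends to $1$ at $0$, its intensity tends to $1$ in $L^1(\{|u|<R\})$. It therefore converges in total variation to a unit-rate Poisson process on that ball. Also by \eqref{eq:good}, the probability that a sample point outside $G_j$ lies in $B(x,Rh)$ tends to zero.

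Both statements remain true for some sequence $R_n\to\infty$ that grows slowly enough, with $R_nh\to0$. We may thus couple all the $A_n$ with one Poisson process $\Pi$ so that the following event has probability tending to $1$:
\begin{quote}
$(\ast)$\quad $A_n$ contains $\psi(hu)$ for every $u\in\Pi$ with $|u|<R_n$, and has no other point in $B(x,R_nh)$.
\end{quote}
It suffices to show, for fixed admissible $\Pi$, that $h^{-\alpha}v(x\mid A_n)\to v_\infty(\Pi)$ along any sequence of $n$ for which $(\ast)$ holds.

\emph{Upper bound.} Let $a=\sum a_i\delta_{u_i}$ be as in the definition of $v_\infty(\Pi)$, and put $a_h=\sum a_i\delta_{\psi(hu_i)}$. For large $n$, $v(x\mid A_n)\le Q(a_h)=\int|\hat a_h|^2\rho$. Near $0$, the derivatives of order $k+1$ of $u\mapsto e^{i\xi\cdot\psi(u)}$ are at most $C(|\xi|+|\xi|^{k+1})$. Since $a$ is balanced,
\[
|\hat a_h(\xi)|\le C\min\{1,\ h^{k+1}(|\xi|+|\xi|^{k+1})\}.
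\]
In both kernel cases $\int_{|\xi|\le1}|\xi|^2\rho<\infty$. So the region $|\xi|\le1$ contributes $O(h^{2k+2})=o(h^\alpha)$ to $Q(a_h)$. The rest, divided by $h^\alpha$, equals
\[
\int_{|\omega|>h}\Big|\sum a_ie^{i\omega\cdot(\psi(hu_i)-x)/h}\Big|^2h^{-d-\alpha}\rho(\omega/h)\,d\omega .
\]
The integrand is at most $C\min\{1,|\omega|^{2k+2}\}\rho_\infty(\omega)$, so the integral tends to $\|\hat a\|^2$. Taking the infimum over $a$ gives $\limsup h^{-\alpha}v(x\mid A_n)\le v_\infty(\Pi)$.

\emph{Lower bound.} Let $g$ be a test function with $g(0)=1$ and $g|_\Pi=0$, supported in $B(0,R)$. Let $u_1,\dots,u_l$ be the points of $\Pi$ in this ball. Choose test functions $\beta_i$ with disjoint supports in $B(0,R)\setminus\{0\}$, where $\beta_i=1$ near $u_i$. The points $y_i=(\psi(hu_i)-x)/h$ tend to $u_i$, so $g(y_i)\to0$. For large $n$, every other point of $(A_n-x)/h$ lies outside $B(0,R)$. Hence $g-\sum_ig(y_i)\beta_i$ equals $1$ at $0$ and vanishes on $(A_n-x)/h$. By Lemma~\ref{lem:kernel}(a), every $a$ in the definition of $v(x\mid A_n)$ satisfies
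\[
1\le\Big(e_g(h)+\sum_i|g(y_i)|\,e_{\beta_i}(h)\Big)\big(h^{-\alpha}Q(a)\big)^{1/2}.
\]
Thus $\liminf h^{-\alpha}v(x\mid A_n)\ge\|g^\sharp\|^{-2}$. Take the supremum over $g$ and apply Lemma~\ref{lem:dual}.
\end{proof}

\begin{lemma}[Uniform Integrability]\label{lem:tails}
The variables $\Lambda_n=\log v(Z_n\mid A_n)+\frac{\alpha}{m(Z_n)}\log n$ are uniformly integrable.
\end{lemma}

\begin{proof}
Fix $j$ and put $m=m_j$. For $t$ above a fixed threshold, we bound $\Pr(Z_n\in G_j,\ |\Lambda_n|>t)$ by an integrable function of $t$ that does not depend on $n$.

\emph{Lower tail.} If $Z_n\in G_j$ and $\Lambda_n<-t$, Lemma~\ref{lem:kernel}(b) puts $Z_n$ within distance $r=Ce^{-t/\alpha}n^{-1/m}$ of $A_n$. Any ball of radius $r\le1$ meets $\Gamma_j$ in volume at most $Cr^m$. So, given $A_n$, the point $Z_n$ must lie in a fixed subset of $\Gamma_j$ of volume at most $Ce^{-mt/\alpha}$. Splitting according to whether $p_j\le e^{mt/(2\alpha)}$ bounds the probability by
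\[
Ce^{-mt/(2\alpha)}+\nu_j\{\log p_j>mt/(2\alpha)\}.
\]
This is integrable in $t$ because $\int\log_+p_j\,d\nu_j<\infty$.

\emph{Upper tail.} Define $h$ by $C_1h^\alpha=e^tn^{-\alpha/m}$, and put $D=e^{t/(2\alpha)}$. Since $v$ is bounded, the event $\{Z_n\in G_j,\ \Lambda_n>t\}$ is empty unless $h\le C$. In that case, $\Gamma_j\cap B(0,D)$ is covered by $C(D/h)^m$ balls of radius $h$.

Call $i\le n$ \emph{bad} if $Z_i\in G_j\cap B(0,D)$ and its conditional variance given the other $n-1$ points exceeds $C_1h^\alpha$. By Lemma~\ref{lem:kernel}(c) and monotonicity of $v$, each covering ball contains at most $k_*$ bad points. By exchangeability, $n$ is bad with probability at most $C(D/h)^m/n\le Ce^{-mt/(2\alpha)}$. The upper tail is therefore at most
\[
Ce^{-mt/(2\alpha)}+P\{z:\log|z|\ge t/(2\alpha)\},
\]
which is integrable by the logarithmic moment assumption.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ti}]
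\emph{The mean.} By Lemma~\ref{lem:local}, $\Lambda_n$ converges in distribution to
\[
\Lambda=\log V_{m(Z)}-\frac{\alpha}{m(Z)}\log p(Z),
\]
where $V_1,\dots,V_d$ are independent of $Z$. By Lemma~\ref{lem:tails}, $\Lambda$ is integrable and $\E\Lambda_n\to\E\Lambda$. Applied to the uniform law on an $m$-dimensional cube in $U$, this shows that each $\log V_m$ is integrable. Hence $\log p(Z)$ is integrable for every stratified law. For each fixed $m\le d$, define
\begin{equation}\label{eq:kappa}
\kappa_m=\E\log V_m+\alpha/m .
\end{equation}
Let $F_n=f_{\LD}(\{Z_1,\dots,Z_n\})$. By \eqref{eq:chain} and Stirling's formula,
\begin{equation}\label{eq:mean}
\E F_n=\sum_{i\le n}\E\Lambda_i-\E\Big[\frac\alpha m\Big]\log n!
=n\,\E\Big[\kappa_m-\frac\alpha m\log(np)\Big]+o(n).
\end{equation}

\emph{Concentration.} Put $X_n=F_n+\alpha\log n\sum_{i\le n}1/m(Z_i)$. Let $\Lambda^{(i)}$ be $\Lambda_n$ with the roles of $Z_i$ and $Z_n$ exchanged. By \eqref{eq:chain}, $X_n-\Lambda^{(i)}$ does not depend on $Z_i$. With $\Delta_i=\E[\,\cdot\mid Z_1,\dots,Z_i]-\E[\,\cdot\mid Z_1,\dots,Z_{i-1}]$, we obtain
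\[
X_n-\E X_n=\sum_i\Delta_i\Lambda^{(i)}.
\]
Split each $\Lambda^{(i)}$ according to whether $|\Lambda^{(i)}|\le t$. The bounded parts give orthogonal martingale differences of size at most $2t$. Therefore
\[
\E|X_n-\E X_n|\le2t\sqrt n+2n\,\E\big[|\Lambda_n|\mathbf 1\{|\Lambda_n|>t\}\big].
\]
For $t=n^{1/4}$, this is $o(n)$ by Lemma~\ref{lem:tails}. The variable $X_n-F_n$ has standard deviation $O(\sqrt n\log n)$. So \eqref{eq:mean} holds for $F_n$ itself, with an error that is $o(n)$ in $L^1$.

\emph{Labels.} Let $\pi_T=\sum_{c\in T}\pi_c$ and $n_T=|C_T|$. Given the labels, $C_T$ is an i.i.d.\ sample from the law $\eta_TP/\pi_T$. This law is stratified, with local dimension $m$ and density $\eta_Tp/\pi_T$. Applying the preceding result to it, and using $n_T\le N$, gives
\[
f_{\LD}(C_T)=\frac{n_T}{\pi_T}\int\eta_T\Big(\kappa_m-\frac\alpha m\log\frac{n_T\,\eta_T\,p}{\pi_T}\Big)dP+o(N).
\]
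For $T=\{c\}$ and constant $m$, this is \eqref{eq:ti2}. Since $n_T$ is binomial, replacing it by $\pi_TN$ changes the main term by $O(\sqrt N\log N)$ in $L^1$. This gives \eqref{eq:ti}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:class}}

\begin{proof}
With $u_c=w_c+\sum_{b\ne c}w_{cb}$, we have
\begin{equation}\label{eq:expand}
\mathcal L_f=\sum_cu_cf(C_c)-\sum_{a<b}w_{ab}f(C_a\cup C_b).
\end{equation}

\emph{Necessity of (i).} Suppose $\mathcal L_f$ depends only on the centroids. Fix $a\ne b$, and view $f$ as a symmetric function of $n=n_a+n_b$ points. A \emph{transfer} by $t$ on $(i,j)$ replaces $(z_i,z_j)$ with $(z_i+t,z_j-t)$.

A transfer inside $C_a$ leaves $\mathcal L_f$ unchanged. Among the terms of \eqref{eq:expand} that it affects, only $f(C_a\cup C_b)$ involves $C_b$. Since $w_{ab}\ne0$, the change in that term does not depend on the points of $C_b$. By symmetry of $f$, the change under a transfer on $(1,2)$ depends on none of $z_3,\dots,z_n$. With $\bar z=(z_1+z_2)/2$, translation invariance now gives
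\begin{equation}\label{eq:r}
f(z_1,z_2,z_3,\dots)-f(\bar z,\bar z,z_3,\dots)=r(z_1-z_2),
\end{equation}
where $r$ is continuous and even, and $r(0)=0$.

Put $\Phi(x,t)=r(x+t)-r(x-t)$. A transfer by $t$ on $(i,j)$ changes $f$ by $\Phi(z_i-z_j+t,t)$. A transfer on $(1,2)$ followed by one on $(2,3)$ equals a transfer on $(1,3)$, so
\[
\Phi(z_1-z_2+t,t)+\Phi(z_2-z_3,t)=\Phi(z_1-z_3+t,t).
\]
Thus $\Phi$ is additive in its first argument. It is also continuous and symmetric, hence bilinear. Since $r(2t)=\Phi(t,t)$, the function $r$ is a quadratic form.

The function $W_{2r}$ also satisfies \eqref{eq:r}. So $f-W_{2r}$ is invariant under transfers and translations. Transfers can move all points to their centroid, so $f-W_{2r}$ is constant. This proves (i) with $q_{ab}=2r$.

\emph{Condition (ii).} Assume (i). Substitute the identity
\[
W_q(C_a\cup C_b)=W_q(C_a)+W_q(C_b)+\frac{n_an_b}{n_a+n_b}\,q(\mu_a-\mu_b)
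\]
into \eqref{eq:expand}. Then $\mathcal L_f$ equals the right side of \eqref{eq:class} plus
\[
\sum_c\Big[u_cf(C_c)-\sum_{b\ne c}w_{cb}W_{q_{cb}}(C_c)\Big].
\]
Varying one class at a time shows that $\mathcal L_f$ depends only on the centroids if and only if the $c$th bracket depends only on $\mu_c$, for every $c$. Each bracket is translation invariant, so this means that it is constant. That is (ii), and \eqref{eq:class} follows.

\emph{Graph Cut.} On the $n$ points $(z,0,\dots,0)$, condition (i) reads $-2(n-1)s(z,0)=\frac{n-1}{n}q_{ab}(z)+\const$. Hence $s(x,y)=M-q(x-y)$ with $q\ne0$. For such a kernel, $f(A)=2|A|\,W_q(A)-M|A|^2$. So (i) holds with $q_{ab}=2(n_a+n_b)q$. As $W_q$ is nonconstant on $n_c\ge2$ points, (ii) becomes $n_cu_c=\sum_{b\ne c}w_{cb}(n_c+n_b)$. This is the stated condition on $w_c$. Substituting $q_{ab}$ into \eqref{eq:class} gives the final formula.
\end{proof}

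\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Apply \eqref{eq:ti} to a label set $T$ and to each of its elements. Since $\eta_T=\sum_{c\in T}\eta_c$, the terms containing $\kappa_m$, $\log N$ and $\log p$ cancel. All of them are integrable. What remains is
\[
\sum_{c\in T}f_{\LD}(C_c)-f_{\LD}(C_T)=N\,\E\Big[\frac\alpha m\sum_{c\in T}\eta_c\log\frac{\eta_T}{\eta_c}\Big]+o(N).
\]
The choices $T=\{a,b\}$ and $T=\{1,\dots,K\}$ give \eqref{eq:pair} and \eqref{eq:total}.

Next, $dP_a/dP_{ab}=\eta_a/(\theta(\eta_a+\eta_b))$, and likewise for $b$ with $1-\theta$. Therefore
\[
\E\Big[\eta_a\log\frac{\eta_a+\eta_b}{\eta_a}+\eta_b\log\frac{\eta_a+\eta_b}{\eta_b}\Big]=(\pi_a+\pi_b)\big(H(\theta)-\JS_{ab}\big).
\]
For constant $m$, the law of large numbers for the class sizes now gives
\begin{equation}\label{eq:js}
\frac m\alpha\,I_{\LD}(C_a;C_b)=(n_a+n_b)\big(H(\theta)-\JS_{ab}\big)+o(N).
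\end{equation}
Replacing $H(\theta)$ by $H(n_a/(n_a+n_b))$ costs $o(N)$ and makes the first term a function of the class sizes. Summing \eqref{eq:js} and \eqref{eq:ti2} with the given weights proves \eqref{eq:score}. The last assertion is the case $w_c=0$, $w_{ab}=1$.
\end{proof}

\subsection{Proofs of Corollaries~\ref{cor:gv} and~\ref{cor:mah}}

\begin{proof}
Corollary~\ref{cor:gv} follows from \eqref{eq:ti2} and the identity
\[
\Ent(P_c)=\tfrac12\log\det(2\pi e\,\Sigma_c)-\KL\big(P_c\,\|\,\mathcal N(\bar\mu_c,\Sigma_c)\big).
\]

For Corollary~\ref{cor:mah}, let $X$ be Bernoulli$(\theta)$ and let $G$ be an independent standard normal variable. Define $J_\theta(t)$ as the Shannon mutual information of $X$ and $\sqrt t\,X+G$. Given $Y\in\{a,b\}$, the statistic $(\bar\mu_a-\bar\mu_b)^T\Sigma^{-1}(Z-\bar\mu_b)/\sqrt{\mathcal M_{ab}}$ is sufficient for $Y$. It has the form $\sqrt{\mathcal M_{ab}}\,X+G$ with $X=\mathbf 1\{Y=a\}$. Hence $\JS_{ab}=J_\theta(\mathcal M_{ab})$, which also holds trivially when $\mathcal M_{ab}=0$. The formula follows from \eqref{eq:js}.

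The identity of Guo, Shamai and Verd\'u \cite{gsv}, valid for every input of finite variance, states that $J_\theta'(t)=\frac12\E\operatorname{Var}(X\mid\sqrt t\,X+G)$. This is positive and tends to $\frac12\theta(1-\theta)$ as $t\to0$. Finally, $J_\theta(t)\le H(X)=H(\theta)$. The logarithmic bound holds because the normal law maximizes entropy at variance $1+\theta(1-\theta)t$.
\end{proof}

\end{document}
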